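# Tight bounds on the number of parameters in approximate decompositions of multistage dominance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multistage portfolio problems without short positions, in which wealth must dominate a benchmark in the second order at each of $T$ dates. The decomposition scheme of Fábián and Veszprémi passes one parameter to the subproblems for every date and every benchmark value. We determine, up to a constant factor, how many parameters are needed in the worst case if the benchmark's CVaR limits are to be met with tolerance $\varepsilon$ at confidence levels up to $1-\delta$. Money is normalized so that the benchmark lies in $[0,1]$ and no expected gross return exceeds 1 after the first period. For $T\ge2$, $\delta\le1/100$ and small $\varepsilon$, the order is

$$\min\left\{T/\varepsilon,\ \ T\sqrt{\ell/\varepsilon},\ \ \sqrt{T\ell}/\varepsilon,\ \ \ell\,\varepsilon^{-3/2}\right\},\qquad \ell=\ln(1/\delta).$$

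The upper bound is attained by a subset of the original constraints, selected from the benchmark alone. The lower bound holds with two assets, for every concave–convex decomposition that is continuous in the scenario probabilities, whether it passes budgets, prices or both.

## 1 Introduction

A risk constraint on the wealth of a given date links all scenarios of that date. To decompose a multistage problem along its scenario tree, these links must be turned into parameters of the subproblems. The number of parameters is the dimension in which cutting-plane models of the value functions have to be built. We first review earlier work.

Dentcheva and Ruszczyński (2003) showed that second-order dominance over a discrete benchmark amounts to one Integrated Chance Constraint (ICC) for each benchmark value. Luedtke (2008) and Fábián, Mitra, and Roman (2011) developed compact formulations and cutting-plane methods for the static problem.

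Fábián and Veszprémi (2006) decomposed multistage problems with Conditional Value-at-Risk (CVaR) constraints at several dates and confidence levels. In their scheme a subproblem receives its initial wealth, two parameters for each CVaR constraint, and one parameter, a shortfall budget, for each ICC. They also proposed requiring dominance at every date, and solving this model by the same scheme. If the benchmark takes $S_t$ values at date $t$, this gives $1+\sum_tS_t$ parameters, which can be exponential in the horizon.

Yang, Gondzio, and Grothey (2010) pointed out that dominance constraints destroy the tree structure of asset-liability models. Consigli et al. (2026) work with a different, sequential form of dominance that is time consistent.

Hau et al. (2023) showed that a popular decomposition of CVaR, with the risk level as the only extra parameter, fails in optimization. This rules out one particular scheme.

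In this paper we find how far the number of parameters in the Fábián–Veszprémi dominance model can be reduced, by any decomposition in a broad class. We allow a tolerance $0<\varepsilon\le1$ in CVaR and control confidence levels up to $1-\delta$. Throughout, $0<\delta\le1/100$, $\ell:=\ln(1/\delta)$, and

$$K:=\min\left\{\frac T\varepsilon,\ \ T\sqrt{\frac\ell\varepsilon},\ \ \frac{\sqrt{T\ell}}\varepsilon,\ \ \frac{\ell}{\varepsilon^{3/2}}\right\}.\tag{1}$$

For the normalized model of Section 1.2 we prove the following.

- At most $10K$ of the ICCs enforce all the CVaR limits within tolerance (Theorem 2). Hence $O(\ell\varepsilon^{-3/2})$ parameters suffice, however many dates, scenarios and assets there are.
- For $T\ge2$ and small $\varepsilon$, some two-asset problems need $\Omega(K)$ parameters in every concave–convex decomposition that is continuous in the probabilities. An arbitrary algorithm must exchange $\Omega(K)$ bits with one of their subtrees (Theorem 5).
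- For fixed $\delta$ and $T\ge3$, the bound on the parameters persists when a riskless asset is always available (Theorem 10).

We know of no earlier upper bound for this model that is independent of the horizon, and of no earlier lower bound for general decompositions of it.

Several ideas are borrowed. The rate $\varepsilon^{-1/2}$ for approximating a single convex function is classical (Dudley 1974, Rote 1992), and our smoothing argument is modelled on Dudley's. Topological lower bounds on the dimension of messages go back to Mount and Reiter (1974). DeVore, Howard, and Micchelli (1989) used antipodal points to bound nonlinear approximation from below. We obtain transition probabilities from shortfall functions by a discrete form of the construction of Dupire (1994).

The paper is organized as follows. Sections 1.1 and 1.2 give the formulas and the model. In Section 2 we select the constraints. In Section 3 we define decompositions and state the bounds on their size. The hard instances are built in Section 4, and Section 5 concludes. The longer proofs are in Appendix A.

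### 1.1 Shortfall and CVaR formulas

For a random variable $w$ with finitely many values, let $F_w(\eta):=\mathrm E([\eta-w]_+)$. With losses measured from zero, the formula of Rockafellar and Uryasev (2002) reads

$$M_w(s):=-\mathrm{CVaR}_\alpha(w)=\max_{\eta\in\mathbb R}\{\eta-sF_w(\eta)\},\qquad s=\frac1{1-\alpha}\ge1.\tag{2}$$

Thus $M_w(s)$ is the mean of the lowest fraction $1/s$ of the outcomes. The maximum is attained at $\eta$ exactly when $\mathrm P(w<\eta)\le1/s\le\mathrm P(w\le\eta)$. In particular, it is attained at a value of $w$.

We write $w\succeq\widehat w$ if $F_w\le F_{\widehat w}$. It is enough to check this inequality at the values of $\widehat w$ (Dentcheva and Ruszczyński 2003), and each such check is an ICC. An equivalent condition is $M_w\ge M_{\widehat w}$ on $[1,\infty)$ (Ogryczak and Ruszczyński 2002).

### 1.2 The dynamic model

A *market* consists of a finite scenario tree with $T$ periods, non-negative gross return vectors $\boldsymbol r_t$, an initial capital $w_0>0$, and a nonzero polyhedral cone $X$ of non-negative portfolios. At the beginning of period $t$, a policy selects $\boldsymbol x_t\in X$ with $\boldsymbol 1\cdot\boldsymbol x_t=w_{t-1}$. It then receives $w_t=\boldsymbol r_t\cdot\boldsymbol x_t$.

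The benchmark is given by the finite distributions of $\widehat w_1,\dots,\widehat w_T$. We abbreviate $\widehat F_t:=F_{\widehat w_t}$ and $\widehat M_t:=M_{\widehat w_t}$. The problem is

$$V:=\max\ \mathrm E(w_T)\quad\text{such that}\quad w_t\succeq\widehat w_t\quad(t=1,\dots,T).\tag{3}$$

A policy is *$(\varepsilon,\delta)$-feasible* if

$$\mathrm{CVaR}_\alpha(w_t)\le\mathrm{CVaR}_\alpha(\widehat w_t)+\varepsilon\qquad(1\le t\le T,\ \ 0\le\alpha\le1-\delta).$$

Let $V_{\varepsilon,\delta}$ be the maximum of $\mathrm E(w_T)$ over such policies. We assume:

**(N1)** In periods $t\ge2$, the conditional expected return of every asset is at most 1.

**(N2)** $0\le\widehat w_t\le1$ for every $t$.

**Remark 1** *These assumptions only fix the unit in which $\varepsilon$ is measured. Given a non-negative benchmark, let $g_t>0$ bound the conditional expected returns of period $t$. Divide all amounts of date $t$ by $g_2\cdots g_t$, and then by a common constant so that (N2) holds. This gives a problem equivalent to (3). If the calendar horizon and the expected rates of return are bounded, then $g_2\cdots g_T$ stays bounded however finely time is divided.*

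## 2 Selecting the constraints

Since there are no short positions, (N1) makes $w_1,\dots,w_T$ a supermartingale. By Jensen's inequality,

$$F_{w_t}\le F_{w_{t'}}\qquad(t\le t').\tag{4}$$

Hence an ICC also protects all earlier dates. This suggests selecting the constraints backwards in time.

**Selection procedure.** Start with the function $\Lambda:=0$ on $[0,\infty)$. For $t=T,T-1,\dots,1$, repeat the following steps as long as $\widehat M_t(s)\ge\Lambda(s)+\varepsilon$ for some $s\in[1,1/\delta]$.

1. Take the largest such $s$.
2. Take a value $\eta$ of $\widehat w_t$ that attains the maximum in (2) for $\widehat M_t(s)$. Select the ICC $F_{w_t}(\eta)\le\widehat F_t(\eta)$.
3. Replace $\Lambda$ by $\max\{\Lambda,L\}$, where $L(\sigma):=\eta-\sigma\widehat F_t(\eta)$.

No pair $(t,\eta)$ can be selected twice, so the procedure stops. It uses only the benchmark, $\varepsilon$ and $\delta$.

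**Theorem 2** *Under (N2), the procedure selects at most $10K$ of the ICCs of problem (3). In every market satisfying (N1), each policy that meets the selected ICCs is $(\varepsilon,\delta)$-feasible.*

The exponent $3/2$ has a geometric reason. Each selection raises a smoothed version of $\Lambda$ by about $\varepsilon$ over an interval of length about $\sqrt\varepsilon$, and the available area is bounded. The proof is in Appendix A.1.

**CVaR constraints in place of ICCs.** Dominance can also be written in terms of CVaR constraints, but these cannot be thinned as far.

**Proposition 3** *Let $\varepsilon\le1/64$ and $T\le\ell/(64\varepsilon)$. There is a benchmark satisfying (N2) with the following property. Suppose that, in every market satisfying (N1), a list of constraints $\mathrm{CVaR}_{\alpha_i}(w_{t_i})\le\gamma_i$ is implied by the constraints of (3) and implies $(\varepsilon,\delta)$-feasibility. Then the list has at least $T/(32\varepsilon)$ members.*

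For the largest such $T$, this is of order $\ell\varepsilon^{-2}$, against $\ell\varepsilon^{-3/2}$ for ICCs. The proof is in Appendix A.2.

## 3 Decompositions and their width

A *frame* specifies the tree, the returns, $X$, $w_0$, a benchmark satisfying (N2), the first-period probabilities, and one marked node of date 1. An instance is completed by two vectors of positive conditional probabilities, subject to (N1). The vector $p$ belongs to the marked subtree, and $p'$ to the other subtrees.

An *$(\varepsilon,\delta)$-decomposition of width $k$* for a frame consists of

- nonempty compact convex sets $\Theta\subset\mathbb R^{k_1}$ and $\Pi\subset\mathbb R^{k_2}$, with $k_1+k_2=k$;
- jointly continuous real functions $\Phi(\theta,\lambda;p)$ and $\Phi'(\theta,\lambda;p')$, concave in $\theta\in\Theta$ and convex in $\lambda\in\Pi$.

Whenever (3) is feasible, we require

$$V-\varepsilon\ \le\ \max_{\theta\in\Theta}\min_{\lambda\in\Pi}\ \big\{\Phi(\theta,\lambda;p)+\Phi'(\theta,\lambda;p')\big\}\ \le\ V_{\varepsilon,\delta}+\varepsilon.\tag{5}$$

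Here $\Phi$ represents the marked subproblem, and $\Phi'$ represents the master together with the other subproblems. Wealth, thresholds and budgets belong to $\theta$. Lagrange multipliers belong to $\lambda$. The parameters need not have any such meaning, however. The functions may depend on the frame in any way, and need not be efficiently computable.

**Proposition 4** *Every frame has an $(\varepsilon,\delta)$-decomposition of width at most $30K$.*

This is the Fábián–Veszprémi budget scheme applied to the selected ICCs; see Appendix A.3. Our main result is that no decomposition does essentially better in the worst case.

**Theorem 5** *There is an absolute constant $c>0$ such that, for $T\ge2$, $\varepsilon\le1/4000$ and $\delta\le1/100$, some frame with two assets has the following properties.*

*(a) Every $(\varepsilon,\delta)$-decomposition has width at least $cK$.*

*(b) Suppose that one party knows $p$, another knows $p'$, and both know the frame. On every feasible instance they are to find a number in $[V-\varepsilon,V_{\varepsilon,\delta}+\varepsilon]$, with probability at least $2/3$. Then they must exchange $\Omega(K)$ bits in the worst case, whatever the number of rounds.*

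Part (b) assumes neither convexity nor continuity. The proof is in Appendix A.5, and uses the instances of Section 4. Part (a) rests on the following criterion.

**Proposition 6** *In a given frame, let $p(u)$ and $p'(u)$ be continuous in $u\in[-1,1]^m$. Denote the instance $(p(u),p'(u'))$ by $(u,u')$, and assume that all these instances are feasible. Suppose there is an odd continuous map from the unit sphere of $\mathbb R^{k_0}$ into the cube, such that every $u$ in its image satisfies*

$$V_{\varepsilon,\delta}(u,u)+V_{\varepsilon,\delta}(-u,-u)\le V(u,-u)+V(-u,u)-6\varepsilon.\tag{6}$$

*Then every $(\varepsilon,\delta)$-decomposition has width at least $k_0$.*

**Proof.** Put $\Psi:=\Phi+\Phi'+r(\|\lambda\|^2-\|\theta\|^2)$, with $r>0$ so small that the last term is at most $\varepsilon/4$ in absolute value. Then $\Psi$ has a unique saddle point $(\theta^\star,\lambda^\star)$. By compactness, it depends continuously on $(u,u')$. The saddle value $W$ satisfies (5) with $5\varepsilon/4$ in place of $\pm\varepsilon$'s magnitude, that is, $V-5\varepsilon/4\le W\le V_{\varepsilon,\delta}+5\varepsilon/4$.

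Assume $k<k_0$. The Borsuk–Ulam theorem states that a continuous map from the unit sphere of $\mathbb R^{k_0}$ to $\mathbb R^k$ takes equal values at some pair of antipodal points. Apply it to the given odd map followed by $u\mapsto(\theta^\star(u,-u),\lambda^\star(u,u))$. We obtain a point $u$ satisfying (6), with

$$\theta:=\theta^\star(u,-u)=\theta^\star(-u,u),\qquad\lambda:=\lambda^\star(u,u)=\lambda^\star(-u,-u).$$

Evaluate $\Psi$ at this $(\theta,\lambda)$. The saddle inequalities and the additive form of $\Psi$ give

$$\begin{aligned}W(u,-u)+W(-u,u)&\le\Psi(u,-u)+\Psi(-u,u)\\&=\Psi(u,u)+\Psi(-u,-u)\le W(u,u)+W(-u,-u).\end{aligned}$$

Together with (6), this yields $6\varepsilon\le5\varepsilon$, a contradiction. □

## 4 Hard instances

### 4.1 A family of martingales

We need a martingale whose shortfall function can be perturbed independently at many dates and thresholds. Given integers $1\le a\le n$ and $D\ge1$, put

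$$q:=1+\frac1a,\qquad J:=2n+1,\qquad g:=\frac1{8a^2},\qquad\tau:=\frac1{40a^2},\qquad\rho_t:=\frac a2\,q^{-2n}(1+g)^{t-D-1}.$$

Let $I:=\{(t,j):2\le t\le D+1,\ n<j\le2n\}$. For $u\in[-1,1]^I$, extended by zero outside $I$, define

$$G^u_t(j):=\rho_t\left(q^j-1+\tau q^ju_{t,j}\right)\qquad(2\le t\le D+1,\ \ 0\le j\le J).$$

**Proposition 7** *For each $u$ there is a Markov martingale $Y^u_1=J,\ Y^u_2,\dots,Y^u_{D+1}$ on $\{0,\dots,J\}\cup\{J+4a\}$ with*

$$\mathrm E([j-Y^u_t]_+)=G_t^u(j)\qquad(2\le t\le D+1,\ \ 0\le j\le J).$$

*Its transition probabilities are continuous in $u$, and its set of possible paths does not depend on $u$. The distribution of $Y_t^u$ is affine in $u$. Moreover, $C^u_t(j):=\mathrm P(Y^u_t\le j)$ satisfies*

$$\frac{37}{40}\cdot\frac{\rho_tq^j}a\le C_t^u(j)\le\frac{43}{40}\cdot\frac{\rho_tq^j}a\qquad(2\le t\le D+1,\ \ 0\le j\le2n).\tag{7}$$

The proof is in Appendix A.4. We keep the process constant after date $D+1$. We convert states to money by $v(j):=\frac12+hj$, where $h:=1/(2J)$. Thus $v(J)=1$ and $1/(6n)\le h\le\min\{1/(4n),1/6\}$.

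### 4.2 Problem formulation

Let $X=\mathbb R_+^2$ and $w_0=3/2$. There are three nodes at date 1. Node 0 has probability $1/2$, and nodes 1 and 2 have probability $1/4$ each. Node 1 is marked.

- In the first period, the first asset returns 1. The second asset returns 2 at node 0, and $1/2$ at nodes 1 and 2.
- After node 0, all returns are 1.
- After nodes 1 and 2, the tree consists of the paths of $Y$, and both assets return $v(Y_t)/v(Y_{t-1})$. The probabilities are those of $Y^u$ after node 1, and those of $Y^{u'}$ after node 2.
- The benchmark $\widehat w_t$ is an equal mixture of the constant 1 and of $\min\{1,v(Y_t^0)\}$.

Conditions (N1) and (N2) hold. The only effective decision is the wealth $\omega\in[3/4,3/2]$ at nodes 1 and 2. Node 0 then receives $9/2-2\omega\ge3/2$, and

$$\mathrm E(w_T)=\frac74-\frac{\omega-1}2.\tag{8}$$

Put $\bar u:=(u+u')/2$. Conditional on reaching node 1 or node 2, $w_t$ is distributed as $\omega\,v(Y_t^{\bar u})$.

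**Proposition 8** *Assume*

$$na\le\frac1{4000\,\varepsilon},\qquad n\le\frac{a\ell}2,\qquad D\le\min\{T-1,\ a^2\ell\}.\tag{9}$$

*Then every instance $(u,u')$ is feasible, even with all CVaR limits tightened by $1/12$. Moreover:*

*(i) if $\bar u\le0$, then $V\ge7/4$;*

*(ii) in all cases, $V_{\varepsilon,\delta}\le7/4+\varepsilon$;*

*(iii) if $\bar u_{t,j}\ge1/2$ for some $(t,j)\in I$, then $V_{\varepsilon,\delta}\le7/4-(15\,\bar u_{t,j}-1)\,\varepsilon/2$.*

Informally, extra shortfall in one subtree is free if the other subtree compensates for it at the same date and threshold. A single uncompensated coordinate out of $nD$ forces a visibly safer first portfolio. The proof is in Appendix A.5.

**Remark 9** *Fábián and Veszprémi rely on the efficient frontier having a moderate slope. These instances meet that requirement. The optimum is concave in a common shift of the CVaR limits, the objective ranges over an interval of length $3/8$, and a tightening by $1/12$ is feasible. Hence the slope at the given limits is at most $4.5$.*

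### 4.3 Markets with a riskless asset

In the frame above, risk cannot be avoided after the first period. For fixed $\delta$, the lower bound does not depend on this feature.

**Theorem 10** *There is an absolute constant $c'>0$ such that the following holds for $T\ge3$, $\varepsilon\le10^{-6}$ and $\delta\le1/100$. There is a frame with $X=\mathbb R^2_+$, in which the return of the first asset is always known at the beginning of the period, such that every $(\varepsilon,\delta)$-decomposition has width at least $c'\varepsilon^{-1/2}\min\{T,1/\varepsilon\}$.*

For fixed $\delta$, this is the order of $K$. The investor trades cash and a fairly priced stock, and finally earns an interest rate that depends on the price path. The proof is in Appendix A.6.

## 5 Conclusions and prospect

In the normalized model, the budget scheme of Fábián and Veszprémi has optimal worst-case width, up to a constant factor, once it is restricted to the selected ICCs.

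For fixed $\delta$, the width grows like $T\varepsilon^{-1/2}$ until $T$ reaches $1/\varepsilon$, and then stops growing. For $T\ge\ell/\varepsilon$, its order is $\ell\varepsilon^{-3/2}$. If the control of the tail is so deep that $\ell\ge\max\{T,1/\varepsilon\}$, the order is $T/\varepsilon$, and the dependence on the horizon cannot be removed.

The constants in our lower bounds are very small, so these bounds describe growth rates only. We have not studied running times. Our upper bound uses the fact that the CVaR limits come from a benchmark distribution. We do not know whether width $O(K)$ suffices for arbitrary CVaR limits.

## A Formal proofs

### A.1 Proof of Theorem 2

**Feasibility.** Suppose a policy meets an ICC selected at date $t'\ge t$, with threshold $\eta$ and line $L$. By (2) and (4),

$$M_{w_t}(s)\ge\eta-sF_{w_{t'}}(\eta)\ge L(s).\tag{10}$$

Also $M_{w_t}\ge0$. Hence, with $\Lambda$ as it stands when date $t$ is finished, $M_{w_t}\ge\Lambda>\widehat M_t-\varepsilon$ on $[1,1/\delta]$.

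For the count, attach to each selection its point $s$, its threshold $\eta$, and $f:=\widehat F_t(\eta)$. By (N2), $sf=\eta-\widehat M_t(s)\in[0,1]$. Given $\kappa\in[\varepsilon,1]$, call the selection *flat* if $sf\le\kappa$, and *steep* otherwise.

**Selections at one date.** The points selected at date $t$ decrease strictly, because $\Lambda$ only grows and each selection removes the largest violating point.

Consider a selection $(s,\eta,f,L)$ and a later one $(s',\eta',f',L')$ of the same date. Put $x:=1-s'/s\in(0,1)$. The affine function $L'-L$ is at least $\varepsilon$ at $s'$. It is at most 0 at $s$, since $L'(s)\le\widehat M_t(s)=L(s)$. As $s'=x\cdot0+(1-x)s$, we obtain

$$x\,(\eta'-\eta)\ge\varepsilon.\tag{11}$$

We also have

$$\widehat M_t(s')\ge L(s')=\widehat M_t(s)+sf\,x.\tag{12}$$

Take any $N$ selections of date $t$, and apply (11) to the $N-1$ consecutive pairs. The increments of $\eta$ are positive and sum to at most 1. Hence $N-1\le1/\varepsilon$. The Cauchy–Schwarz inequality also gives

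$$(N-1)\sqrt\varepsilon\le\Big(\sum x\Big)^{1/2}.$$

Since $x\le\ln(s/s')$, we have $\sum x\le\ell$. If all $N$ selections are steep, then (12) and $0\le\widehat M_t\le1$ give $\sum x\le1/\kappa$.

Consequently, each date has at most $2\min\{1/\varepsilon,\sqrt{\ell/\varepsilon}\}$ selections, and at most $2/\sqrt{\kappa\varepsilon}$ steep ones.

**Flat selections at all dates.** Cover $[1,1/\delta]$ by at most $2\ell$ intervals of the form $[S,2S]$. Fix one of them, and define the Moreau envelope

$$e(y):=\min_{1\le\sigma\le2}\Big\{\Lambda(S\sigma)+\frac\kappa2(\sigma-y)^2\Big\}.$$

During the procedure, $\Lambda$ grows and stays in $[0,1]$. Hence $\int_{-1}^3e(y)\,dy$ never decreases, and its total increase is at most 4.

Consider a flat selection with $s=S\sigma_0\in[S,2S]$. Put $\beta:=Sf\in[0,\kappa]$ and $y:=\sigma_0-\beta/\kappa+d$, where $|d|\le\sqrt{\varepsilon/\kappa}\le1$. Then $y\in[-1,3]$. Before the selection, the choice $\sigma=\sigma_0$ shows that

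$$e(y)\le L(s)-\varepsilon+\frac{\beta^2}{2\kappa}-\beta d+\frac{\kappa d^2}2.$$

After the selection,

$$e(y)\ge\min_{\sigma\in\mathbb R}\Big\{L(s)-\beta(\sigma-\sigma_0)+\frac\kappa2(\sigma-y)^2\Big\}=L(s)+\frac{\beta^2}{2\kappa}-\beta d.$$

So $e$ rises by at least $\varepsilon/2$ on an interval of length $2\sqrt{\varepsilon/\kappa}$. Summing over the intervals $[S,2S]$, there are at most $8\ell\sqrt\kappa\,\varepsilon^{-3/2}$ flat selections.

**The total.** The bounds for one date give twice the first two terms of (1). With $\kappa=1$, every selection is flat, which gives 8 times the fourth term. If $\ell\le T\le\ell/\varepsilon$, take $\kappa=T\varepsilon/\ell$. The total is then at most

$$8\ell\sqrt\kappa\,\varepsilon^{-3/2}+\frac{2T}{\sqrt{\kappa\varepsilon}}=\frac{10\sqrt{T\ell}}\varepsilon.$$

For other values of $T$, the third term of (1) is no smaller than the first or the fourth. □

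### A.2 Proof of Proposition 3

Let $\widehat w_t$ equal 0 with probability $\pi_t:=\delta(1+16\varepsilon)^{t-1}$, and $1/2$ otherwise. Note that $\pi_t\le\delta^{3/4}<1/4$.

Every finite non-negative supermartingale is the wealth process of a one-asset market satisfying (N1). The benchmark distributions are the marginals of such a process. Hence $\gamma_i\ge\mathrm{CVaR}_{\alpha_i}(\widehat w_{t_i})$ for every $i$.

Fix a date $t$ and $z\in[1/4,1/2]$. Put $y:=(1-z)/2-2\varepsilon>0$. Define a process that equals 1 before date $t$. At date $t$ it equals $y$ with probability $\pi_t/z$, and 1 otherwise.

If $t<T$, continue it as a supermartingale with the benchmark distributions. This is possible: replace 1 by $1/2$, and split $y$ fairly between 0 and $1/2$. The resulting mass at 0 is $\pi_t(1+4\varepsilon/z)\le\pi_{t+1}$, and further mass may be moved to 0 as needed.

With $\zeta:=\pi_ts$, formula (2) gives

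$$\widehat M_t(s)=\frac{[1-\zeta]_+}2,\qquad M_{w_t}(s)=\max\Big\{y,\ y+\frac{1-y}z\,(z-\zeta)\Big\}.$$

At $\zeta=z$, the difference is $2\varepsilon$ and $1/s\ge\delta$. So the process is not $(\varepsilon,\delta)$-feasible. Since $(1-y)/z\ge1$, we have $M_{w_t}(s)\ge\widehat M_t(s)$ whenever $|\zeta-z|\ge4\varepsilon$. At all other dates, the process dominates the benchmark.

The list must therefore contain a constraint with $t_i=t$ and $|\pi_t/(1-\alpha_i)-z|<4\varepsilon$. Values of $z$ spaced $8\varepsilon$ apart require distinct constraints. This gives at least $1/(32\varepsilon)$ constraints for each date. □

### A.3 Proof of Proposition 4

Apply Theorem 2 with tolerance $\varepsilon/2$. It selects ICCs $(t_i,\eta_i)$, $1\le i\le m$, where $m\le10\cdot2^{3/2}K$. Put $\gamma_i:=\widehat F_{t_i}(\eta_i)$. Let $\overline w>0$ bound every attainable wealth in the frame, and let $P:=2\overline w/(\varepsilon\delta)$. Consider

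$$\max\ \mathrm E(w_T)-P\sum_i\big[F_{w_{t_i}}(\eta_i)-\gamma_i\big]_+.\tag{13}$$

If (3) is feasible, this optimum is at least $V\ge0$. An optimal policy therefore violates each selected ICC by at most $\varepsilon\delta/2$. This weakens (10) by at most $\varepsilon/2$ on $[1,1/\delta]$, so the policy is $(\varepsilon,\delta)$-feasible. Hence the optimum of (13) lies in $[V,V_{\varepsilon,\delta}]$.

Write $F_{w_{t_i}}(\eta_i)=A_i+A_i'$, where $A_i\in[0,1]$ is the contribution of the scenarios through the marked node. Then

$$[A_i+A_i'-\gamma_i]_+=\min_{0\le\nu_i\le1}\big\{[A_i-\nu_i]_++[\nu_i+A_i'-\gamma_i]_+\big\}.$$

Let $\theta:=(\omega,\nu_1,\dots,\nu_m)$, where $\omega$ ranges over the interval of attainable wealth at the marked node. Let $k_2=0$. For fixed $\theta$, problem (13) splits into a problem on the marked subtree and a problem on the rest of the tree. Let $\Phi$ and $\Phi'$ be their optimal values.

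Both functions are concave in $\theta$, being partial maxima of jointly concave functions. They are jointly continuous by Berge's maximum theorem. Indeed, the objectives are continuous, and the feasible sets are nonempty polytopes in which only a right-hand side $\omega$ varies. The width is $m+1\le30K$. □

### A.4 Proof of Proposition 7

We omit the superscript $u$.

**Marginals.** For $0\le j\le2n$, define

$$C_t(j):=G_t(j+1)-G_t(j)=\rho_tq^j\Big(\frac1a+\tau\,(q\,u_{t,j+1}-u_{t,j})\Big).\tag{14}$$

Since $\tau(q+1)\le3/(40a)$, the bounds (7) hold. Put $\mu_t(0):=C_t(0)>0$. For $1\le j\le2n$, put

$$\mu_t(j):=C_t(j)-C_t(j-1)\ \ge\ \rho_tq^{j-1}\Big(\frac1{a^2}-\tau(q+1)^2\Big)\ \ge\ \frac{31}{40}\cdot\frac{\rho_tq^{j-1}}{a^2}.$$

Since $\rho_tq^{2n}\le a/2$ and $q\le2$, we have $C_t(2n)\le43/80$ and $0<G_t(J)\le a$. Put

$$\mu_t(J+4a):=\frac{G_t(J)}{4a}\le\frac14,\qquad\mu_t(J):=1-C_t(2n)-\mu_t(J+4a)\ge\frac{17}{80}.$$

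Thus $\mu_t$ is a positive probability vector, affine in $u$. Its shortfalls at $0,\dots,J$ are the numbers $G_t(j)$, and its mean is $J$. We let $Y_2$ have distribution $\mu_2$.

**Transitions.** For $2\le t\le D$ and $1\le j\le J$, put

$$\varphi_t(j):=G_{t+1}(j)-G_t(j)=\rho_t\Big(g(q^j-1)+\tau q^j\big((1+g)u_{t+1,j}-u_{t,j}\big)\Big).$$

The term with $\tau$ has absolute value less than $gq^j/2$. It occurs only for $j>n\ge a$, where $q^j\ge2$. Hence $0<\varphi_t(j)\le\frac32g\rho_tq^j$. It follows that

$$2\varphi_t(j)\le\frac{30}{40}\cdot\frac{\rho_tq^{j-1}}{a^2}<\mu_t(j)\qquad(1\le j\le2n).$$

Also $\varphi_t(J)\le ga\le1/8$, so $\frac54\varphi_t(J)<\mu_t(J)$.

From each state $1\le j\le2n$, move mass $\varphi_t(j)$ to each of $j-1$ and $j+1$. From $J$, move mass $\varphi_t(J)$ to $J-1$, and mass $\varphi_t(J)/(4a)$ to $J+4a$. All remaining mass stays in place. Dividing by $\mu_t(j)$ gives martingale transition probabilities that are continuous in $u$. The possible transitions do not depend on $u$.

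Among the thresholds $0,\dots,J$, the move from $j$ changes the shortfall only at $j$, where it adds $\varphi_t(j)$. The new shortfalls are therefore $G_{t+1}$, and the new mass at $J+4a$ is $G_{t+1}(J)/(4a)$. These data determine the distribution, which is thus $\mu_{t+1}$. □

### A.5 Proofs of Proposition 8 and Theorem 5

**Proof of Proposition 8.** For the policies in the next two paragraphs, date 1 is immediate. Dates after $D+1$ repeat date $D+1$. For $2\le t\le D+1$, the benchmark values are $v(0),\dots,v(J)$, and $\widehat F_t(v(j))=\frac h2G_t^0(j)$.

Take $\omega=3/2$. Since $v\ge1/2$, we have $\frac32v\ge v+h+\frac1{12}$. So the shortfall of $w_t-\frac1{12}$ at $v(0)$ is zero. At $v(j)$, $j\ge1$, it is at most $\frac h2G_t^{\bar u}(j-1)$. This is at most $\frac h2G_t^0(j)$, because $1+\tau\le q$. Thus $w_t-\frac1{12}\succeq\widehat w_t$, which proves the feasibility claim.

Let $w_t^1$ denote the wealth under $\omega=1$. Then $F_{w_t^1}(v(j))=\frac h2G_t^{\bar u}(j)$. If $\bar u\le0$, this policy is feasible, and (8) gives (i).

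Now fix $2\le t\le D+1$ and $n\le j\le2n$ with $\bar u_{t,j}\ge0$. Define $s$ by

$$\frac1s:=\mathrm P\big(w_t^1\le v(j)\big)=\frac12C_t^{\bar u}(j).$$

By (7), (9) and $\ell\ge\ln100$,

$$\frac1s\ge\frac{37}{160}\,q^{-n}(1+g)^{-D}\ge\frac15\exp\Big(-\frac na-\frac D{8a^2}\Big)\ge\frac15\,e^{-5\ell/8}\ge\delta.$$

So this confidence level is controlled. The threshold $v(j)$ attains the maximum in (2) for $w_t^1$. Using the same threshold for the benchmark, and then (7) and (9), we get

$$\widehat M_t(s)-M_{w_t^1}(s)\ge\frac{h\,\rho_t\tau q^j\,\bar u_{t,j}}{C_t^{\bar u}(j)}\ge\frac{h\,\bar u_{t,j}}{43a}\ge\frac{\bar u_{t,j}}{258\,na}\ge15\,\varepsilon\,\bar u_{t,j}.$$

For every $\omega$, the lowest fraction $1/s$ of the outcomes consists of the scenarios through nodes 1 and 2 with $Y_t\le j$. Hence $M_{w_t}(s)=\omega M_{w_t^1}(s)$, and $M_{w_t^1}(s)\in[1/2,1]$. An $(\varepsilon,\delta)$-feasible policy therefore satisfies

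$$(\omega-1)\,M_{w_t^1}(s)\ge(15\,\bar u_{t,j}-1)\,\varepsilon.$$

For $j=n$ we have $\bar u_{t,j}=0$, and so $\omega\ge1-2\varepsilon$. If $\bar u_{t,j}\ge1/2$, then $\omega-1\ge(15\,\bar u_{t,j}-1)\varepsilon$. Statements (ii) and (iii) follow from (8). □

**Proof of Theorem 5.** Put $B:=1/(4000\varepsilon)\ge1$ and

$$a^\star:=\min\Big\{\sqrt B,\ \max\big\{1,\sqrt{B/\ell},\sqrt{T/\ell}\big\}\Big\}.$$

Choose

$$a:=\lfloor a^\star\rfloor,\qquad n:=\big\lfloor\min\{B/a,\ a\ell/2\}\big\rfloor,\qquad D:=\min\{T-1,\lfloor a^2\ell\rfloor\}.$$

Then $1\le a\le n$, $D\ge1$, and (9) holds. Since $a^\star/2\le a\le a^\star$ and $(a^\star)^2\ell\ge B$, we have

$$n\ge\frac B{8a^\star},\qquad D\ge\frac18\min\{T,(a^\star)^2\ell\}.$$

If $T\le B\ell$, then $a^\star$ equals the inner maximum, and

$$64\,nD\ge\frac{BT}{a^\star}=\min\big\{TB,\ T\sqrt{B\ell},\ B\sqrt{T\ell}\big\}.$$

Otherwise $a^\star=\sqrt B$, and $64\,nD\ge\ell B^{3/2}$. In both cases $|I|=nD\ge cK$, with $c:=4000^{-3/2}/64$.

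(a) Let $u$ be on the boundary of $[-1,1]^I$. The instances $(u,-u)$ and $(-u,u)$ have $\bar u=0$, so their values are at least $7/4$. One of the instances $(u,u)$ and $(-u,-u)$ has a coordinate $\bar u_{t,j}=1$. By Proposition 8 (ii) and (iii), their relaxed values sum to at most $7/2-6\varepsilon$. Thus (6) holds. Radial projection from the sphere onto the boundary of the cube is odd and continuous, so Proposition 6 applies with $k_0=nD$.

(b) Deciding whether two subsets of an $m$-element set are disjoint, with error probability at most $1/3$, requires $\Omega(m)$ bits of communication (Kalyanasundaram and Schnitger 1992). Given $A,A'\subset I$, the parties use $u:=\boldsymbol 1_A$ and $u':=\boldsymbol 1_{A'}-\boldsymbol 1$.

If the sets are disjoint, then $\bar u\le0$, and a correct output is at least $7/4-\varepsilon$. Otherwise some $\bar u_{t,j}$ equals $1/2$, and a correct output is less than $7/4-2\varepsilon$. Hence the output decides disjointness on a set of $nD$ elements. □

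### A.6 Proof of Theorem 10

**The frame.** Use Proposition 7 with $a=n:=\lfloor(10^6\varepsilon)^{-1/2}\rfloor$ and $D:=\min\{T-2,n^2\}$. Let $I'$ consist of the pairs $(t,j)\in I$ with $j$ even. Its size $m$ satisfies $nD/2\le m\le nD$. We use only vectors $u,u'$ that vanish outside $I'$.

Let $w_0=1$. The first period leads to two equally likely nodes, with all returns equal to 1. One node is marked and is followed by $Y^u$. The other is followed by $Y^{u'}$. In periods $2,\dots,D+1$, the first asset returns 1, and the second returns $v(Y_t)/v(Y_{t-1})$. In period $D+2$, both assets return

$$R:=1-\frac hD\sum_{(t,j)\in I'}\boldsymbol 1\{Y_t\le j\}\ \in[3/4,1],$$

which is known at date $D+1$. Later returns are 1. The benchmark is $\min\{1,v(Y_t^0)\}$ for $t\le D+1$, and 0 afterwards.

Conditions (N1) and (N2) hold, and holding the first asset is feasible in every instance. Under any policy, wealth is a martingale up to date $D+1$. Hence

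$$\mathrm E(w_T)=1-\frac hD\sum_{(t,j)\in I'}\mathrm E\big(w_t\,\boldsymbol 1\{Y_t\le j\}\big).\tag{15}$$

**Opposite perturbations.** Put $b_{t,j}:=\mathrm E\big(v(Y_t^0)\boldsymbol 1\{Y_t^0\le j\}\big)$ and $V_0:=1-\frac hD\sum_{I'}b_{t,j}$. In the instance $(u,-u)$, the state $Y_t$ is distributed as $Y_t^0$. Holding the second asset is then feasible, and gives $V(u,-u)\ge V_0$.

**Equal perturbations.** Consider an $(\varepsilon,\delta)$-feasible policy in the instance $(u,u)$, and let $(t,j)\in I'$. By (14), the event $\{Y_t\le j\}$ has probability

$$C=C_t^0(j)+d_{t,j},\qquad d_{t,j}:=-\tau\rho_tq^ju_{t,j}.$$

We have $\rho_tq^j\ge\frac n2e^{-9/8}>n/7$. Hence $|d_{t,j}|\ge|u_{t,j}|/(280n)$, and (7) gives $C>1/8>\delta$. For every $\eta$,

$$\mathrm E\big(w_t\boldsymbol 1\{Y_t\le j\}\big)\ge C\,M_{w_t}(1/C)\ge C\eta-\widehat F_t(\eta)-\varepsilon.$$

For both $\eta=v(j)$ and $\eta=v(j+1)$, we have $C_t^0(j)\,\eta-\widehat F_t(\eta)=b_{t,j}$. Therefore

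$$\mathrm E\big(w_t\boldsymbol 1\{Y_t\le j\}\big)\ge b_{t,j}+\max\{d_{t,j}v(j),\ d_{t,j}v(j+1)\}-\varepsilon.$$

Replacing $u$ by $-u$ changes the sign of $d_{t,j}$, and the two maxima sum to $h|d_{t,j}|$. By (15) and $hn\le1/4$,

$$V_{\varepsilon,\delta}(u,u)+V_{\varepsilon,\delta}(-u,-u)\le2V_0+\frac\varepsilon2-\frac{h^2}{280\,nD}\sum_{I'}|u_{t,j}|.$$

If at least $m/2$ coordinates of $u$ equal $\pm1$, the subtracted term is at least $h^2/1120\ge1/(40320\,n^2)\ge24\varepsilon$. Then (6) holds.

**The odd map.** Put $k_0:=\lceil m/2\rceil$. Regard a unit vector of $\mathbb R^{k_0}$ as the coefficients of a polynomial of degree less than $k_0$, and evaluate it at $m$ fixed distinct points. At least $m-k_0+1\ge k_0$ of the values are nonzero. Divide all values by the $k_0$-th largest absolute value, and truncate them to $[-1,1]$.

This map is odd and continuous, and every image point has at least $m/2$ coordinates equal to $\pm1$. By Proposition 6, the width is at least $k_0\ge nD/4$. This is at least $c'\varepsilon^{-1/2}\min\{T,1/\varepsilon\}$ for an absolute constant $c'>0$. □
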